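# The Gain from Random Splitting in Distributed Data Allocation

Claude

*Autonomous unpublished manuscript*

A theorem of Apers states that randomly splitting the fragments of a database cannot lower the total transmission cost, provided that the processing schedules keep their shape after the split. We investigate how much can be gained when schedules may be arbitrary randomized protocols. A query is charged its expected number of transmitted bits on the worst database within given size limits. Local computation is free.

For select-project-join queries that retain duplicates, and for COUNT and SUM with grouping, the gain is at most a factor $2^{O(d)}f^2w$. Here $d$ is the number of relations joined, $f$ is the number of fragments a query accesses, and $w$ is the word length. Join conditions are arbitrary, but a relation that is joined with itself must admit duplicates. The factor does not depend on the number of sites, and one rule for undoing a split achieves it for all such workloads.

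For full relational algebra no such bound holds. One query on one relation of at most $N$ tuples can gain a factor $\Omega(\sqrt{N/\log N})$ with two sites.

Categories and Subject Descriptors: C.2.4 [**Computer-Communication Networks**]: Distributed Systems; H.2.2 [**Database Management**]: Physical Design

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Communication complexity, mixed Hessian, random partition, unit of allocation

## 1. INTRODUCTION

The designer of a distributed database must decide on the unit of allocation before deciding where anything goes. Apers [2] cuts the relations into fragments along the predicates of the queries. His Theorem 2 shows that a further, random, horizontal split does not reduce the total transmission cost. The theorem assumes that query processing is *static under splitting*: the pieces of a fragment inherit its role in every schedule. Apers expected this assumption to be harmless in practice.

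There is a reason for doubt. A random piece of a fragment is a sample. A site that stores a small sample receives a small share of the update traffic, yet may learn a great deal about the tuples stored elsewhere. A schedule that is static under splitting cannot use this knowledge. We therefore ask how much a random split can save when *any* schedule is allowed.

The answer depends on the query language. For joins of bounded size that count or retain duplicates, the saving is at most proportional to the word length, which is normally logarithmic in the size of the database (Theorem 4; self-joins must be on relations that admit duplicates). With duplicate elimination and set difference, the saving can be polynomial (Theorem 5).

To prove the first result we attach a number to each pair of fragments, derived from the second derivatives of the query. A random split cannot avoid paying for this number in bits. An unsplit allocation can get by with a proportional number of words.

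Section 2 reviews earlier work, and Section 3 states the problem. Section 4 gives the rule for undoing a split and defines the numbers just mentioned. Section 5 bounds the cost of split allocations from below, and Section 6 constructs schedules for unsplit ones. The two main results follow in Section 7.

## 2. OVERVIEW OF PREVIOUS RESEARCH ON SPLITTING AND TRANSMISSION COST

Fragments defined by query predicates were studied by Apers [2] and by Ceri, Negri, and Pelagatti [5]. Systems such as Schism [9] place individual tuples after inspecting how they are accessed. Such informed splits are outside both Apers's theorem and the present paper.

Chakrabarti, Cormode, and McGregor [6] studied communication when the input is divided at random among the players. They proved lower bounds for a number of individual problems. Their model has since been used for other problems, including triangle estimation [11]. It averages the error over the random division, whereas we require a bounded error for each division. We compare random and fixed divisions for a whole query language, with replication and any number of sites. We know of no earlier comparison of this kind.

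Langberg et al. [14] bound the number of rounds needed for join-aggregate queries in a network. Their relations are stored whole, and their general lower bounds concern worst-case assignments of relations to sites. To compare two allocations we need bounds for the given assignment.

Abelson [1] showed that the rank of the mixed Hessian is a lower bound on the number of smooth real-valued messages needed to evaluate a function. This line is continued in [3, 12, 15]. We use the same matrix, but for bits, sparse integer inputs, and randomly placed data, and we need an upper bound as well.

Several of our tools have precedents. Lemma 3 is a variant of the inner product bound of Chor and Goldreich [7]. The survival of rank under random restrictions is treated in general in [4]. Expansion around a point of maximal rank is used by Cohen and Moshkovitz [8] to decompose tensors. Lemma 5 is a coordinate form of the classical geometry of canonical relations of constant rank [13, Chap. 21], and we prove it directly.

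## 3. THE SPLITTING PROBLEM

### 3.1 Allocations and Their Cost

There are sites $1,\dots,k$, any two of which can communicate. Each relation is divided horizontally into fragments. A fragment $F$ has a finite set $U_F$ of admissible tuples and a size limit $N_F\ge1$. The sets $U_F$ are disjoint.

A *database* $x$ gives every admissible tuple $u$ an integer multiplicity $x_u\ge0$, with $\sum_{u\in U_F}x_u\le N_F$. In a *set relation* we also require $x_u\le1$. In a *bag relation* we do not. Each possible occurrence of a tuple has a *slot* $(u,i)$, which is filled if $x_u\ge i$.

An *allocation* $\mu$ gives each fragment $F$ a probability distribution $\mu_F$ on the nonempty sets of sites. Every slot of $F$ independently draws a set $S$ from $\mu_F$, and the sites in $S$ know whether the slot is filled. The outcome of all draws is the *placement*, which is known to every site. The allocation is *nonredundant* if $S$ is always a single site. It is *unsplit* if every $\mu_F$ is concentrated on one set.

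A query $Q$ is a function of the database together with a result site. In a *schedule* for $Q$, each site runs a sequential program, and the sites share random bits. A step sends one bit to a named site, waits for one bit from a named site, or halts. The next step of a site is determined by the placement, the shared random bits, and the bits that site has exchanged. The value of a transmitted bit may also depend on the sender's data. Thus silence and addressing carry no free information.

For every database and every placement, the result site must produce the answer with probability at least $2/3$. We put

$$c_Q(\mu)=\inf_{\text{schedules}}\ \max_x\ \mathrm E[\text{number of bits transmitted}],$$

where the expectation is over the placement and the random bits.

Updates are charged as in the forking graphs of [2]: a change is sent once to every other site that stores the tuple. Let $g_{F,t}$ be the volume of changes to $F$ issued at site $t$, and let $\nu_Q$ be the frequency of $Q$. The total transmission cost is

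$$TTC(\mu)=\sum_Q\nu_Q\,c_Q(\mu)+\sum_{F,t}g_{F,t}\,\mathrm E_{S\sim\mu_F}|S\setminus\{t\}|.$$

The *splitting problem* is the following.

> *By what factor can the least total transmission cost of an unsplit allocation exceed that of an arbitrary allocation?*

We call this factor the *gain*. Logarithms are to base 2.

*Example 1.* The gain can exceed 1 for the simplest aggregate. Let $F$ be any subset of $\{1,\dots,N\}$. Site 1 issues changes of volume $\log^2N$, and site 2 asks for $|F|$ with frequency 1. An unsplit allocation either stores $F$ at site 2 and pays $\log^2N$, or pays at least $\frac23\log N-1$ for the query, by Fano's inequality.

Now put each slot at site 2 with probability $\delta=1/\log^2N$, and at site 1 otherwise. The updates cost 1. Let $n_1,n_2$ be the local counts. Site 2 has an unbiased estimate $n_2(1-\delta)/\delta$ of $n_1$, whose error has variance at most $N/\delta$.

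As in coding with side information [16], site 1 sends only $n_1$ modulo $\lceil\sqrt N\log^2N\rceil$ and two random parities of $n_1$. Site 2 takes the candidate nearest to its estimate, and requests $n_1$ in full if the parities disagree. The error probability is at most $1/4$ for every placement. By Chebyshev's inequality a request has probability $O(1/\log^2N)$. The total cost is $(\frac12+o(1))\log N$, so the gain is at least $\frac43-o(1)$.

### 3.2 Counting Queries

A *counting query of degree* $d\ge1$ returns a vector $(P_o(x))_o$ of polynomials with integer coefficients. Each $P_o$ has degree at most $d_R$ in the variables of relation $R$, where $\sum_Rd_R\le d$, and $d_R\le1$ if $R$ is a set relation.

The query *accesses* the fragments whose variables occur in it. It has *word length* $w\ge1$ if each of the following is at most $2^w$: the number of admissible tuples of the accessed fragments, their size limits, the number of outputs, and the absolute values of the coefficients.

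*Example 2.* Consider

SELECT $A$, SUM($e$) FROM $R_1,\dots,R_d$ WHERE $\varphi$ GROUP BY $A$.

The total for group $o$ is $\sum e(u_1,\dots,u_d)\,x_{u_1}\cdots x_{u_d}$, summed over the combinations that satisfy $\varphi$ and have $A=o$. The condition $\varphi$ and the integer expression $e$ are arbitrary. This is a counting query provided that every repeated relation is a bag relation. Taking $e=1$ gives COUNT, and also select-project-join with duplicates retained. The latter agrees with ordinary projection when the projection keeps a key of every operand.

## 4. UNDOING A SPLIT

### 4.1 Algorithm *unsplit*

A fragment $F$ is *anchored at* $s$ if $\mu_F$ gives the set $\{s\}$ probability greater than $1/2$. A fragment that is not anchored is *floating*. The majority rule of Figure 1 stores each fragment whole at a set of sites $S_F^*$. We denote the resulting allocation by $\mu^*$. The rule looks at neither the queries nor their frequencies.

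```
proc unsplit = (allocation μ) allocation:
begin
  for each fragment F
  do
    if F is anchored at a site s
      then S*(F) := {s}
      else S*(F) := {1} ∪ {s : a slot of F is stored at s
                               with probability > 1/2}
    fi
  od;
  unsplit := S*
end
```

Fig. 1. Algorithm *unsplit*.

LEMMA 1. (a) *If $\mu$ is nonredundant, so is $\mu^*$.* (b) *The update cost of $\mu^*$ is at most four times that of $\mu$.* (c) *If $s\notin S_F^*$, then under $\mu$ a slot of $F$ avoids $s$ with probability at least $1/2$.*

PROOF. If $\mu$ is nonredundant, every floating fragment gets $S_F^*=\{1\}$. This gives (a), and (c) is immediate from the rule.

For (b), fix $F$ and $t$, and put $\sigma=\mathrm E|S\setminus\{t\}|$. If $F$ is anchored at $t$, then $\mu^*$ pays nothing. Otherwise $\sigma\ge\Pr[S\ne\{t\}]\ge1/2$. Every site of $S_F^*$, except possibly site 1, lies in $S$ with probability greater than $1/2$. Hence $|S_F^*\setminus\{t\}|\le1+2\sigma\le4\sigma$. □

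### 4.2 The Link Between Two Fragments

From here to the end of Section 6, $Q$ is a counting query of degree $d$ and word length $w$ that accesses $f$ fragments. All other fragments are ignored. Introduce a variable $z_o$ for each output and put

$$\Phi(x,z)=\sum_oz_oP_o(x),\qquad D=d+1.$$

The answer to the query is $\nabla_z\Phi$. We treat the $z_o$ as the variables of one more set relation, with a single fragment $Z$. It has $d_Z=1$ and $N_Z=\infty$, and it is always stored at the result site alone.

For distinct fragments $F$ and $G$, let $H_{FG}$ be the matrix of second derivatives of $\Phi$, with a row for each variable of $F$ and a column for each variable of $G$. The *generic rank* of a polynomial matrix is its rank over the field of rational functions. An *$m$-restriction* substitutes legal contents for exactly those fragments $E$ that have $N_E<m$.

Borrowing a name from [2], we define $LINK(F,G)$ as the largest $m\ge1$ such that

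(1) $N_F\ge m$ and $N_G\ge m$, and

(2) after some $m$-restriction, $H_{FG}$ has generic rank at least $m$.

If there is no such $m$, the link is 0. The point of the restriction is that, with a budget of about $m$ words, a fragment of fewer than $m$ tuples can simply be transmitted.

*Example 3.* Let $F$ and $G$ be subsets of a domain of size $n$, and let $Q$ count their intersection. Then $\Phi=z\sum_ix_iy_i$, and $H_{FG}$ is $z$ times the identity. Hence $LINK(F,G)=\min(N_F,N_G,n)$.

An ordered pair $(F,G)$ is *separated* if $F$ is anchored at a site $s\notin S_G^*$. Either member may be $Z$. We write $\ell$ for the largest link of a separated pair, or 0 if there is no such pair.

## 5. A LOWER BOUND FOR SPLIT ALLOCATIONS

### 5.1 Databases That Exhibit a Link

Generic rank refers to arbitrary values of the variables. We first show that a fixed fraction of it is attained on legal databases.

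We use the multiplicity form of the Schwartz–Zippel lemma [10]. It states that for a nonzero polynomial of degree at most $r$ in $n$ variables over a field, and a finite nonempty subset $T$ of that field, the average order of vanishing on $T^n$ is at most $r/|T|$.

LEMMA 2. *Let $L=LINK(F,G)$ and $m=\lfloor L/(2D^2)\rfloor\ge1$. Let $e$ and $e'$ be the degrees $d_R$ of the relations containing $F$ and $G$. There are sets $A$ and $B$ of $m$ variables of $F$ and $G$, respectively, and an integer point $a$, such that*

(a) *the submatrix $M=H_{FG}(a)[A,B]$ has rank at least $2^{-D}m$;*

(b) *the $x$-part of $a+\lambda\xi+\lambda'\eta$ is a database for all $\xi\in\{0,1\}^A$, $\eta\in\{0,1\}^B$ and all integers $0\le\lambda\le e$, $0\le\lambda'\le e'$.*

PROOF. Apply the $L$-restriction from the definition of the link. This fixes $a$ on the restricted fragments. Call the other variables *free*. Choose $A$ and $B$ so that $H_{FG}[A,B]$ has a nonzero determinant. Its entries have degree at most

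$$e_R=d_R-[F\text{ belongs to }R]-[G\text{ belongs to }R]$$

in the variables of relation $R$. These numbers are nonnegative because the matrix is nonzero.

Select one monomial of the determinant, and set to zero every free variable that does not occur in it. The determinant stays nonzero. At most $mD$ variables remain, and none belongs to a relation with $e_R=0$.

We fix the remaining variables one relation at a time. Suppose the current generic rank is $n$, and take a nonsingular submatrix of order $n$. View its determinant as a polynomial of degree at most $ne_R$ in the remaining variables of $R$, over the field of rational functions in the others. At a point where the submatrix has rank $n-j$, the determinant vanishes to order at least $j$, since invertible row operations make $j$ rows vanish there.

By the cited lemma, some point with coordinates in $\{0,\dots,e_R\}$ has $j\le ne_R/(e_R+1)$. Substituting this point leaves generic rank at least $n/(e_R+1)\ge2^{-e_R}n$. As $\sum_Re_R\le D$, part (a) follows.

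At each point in (b), an unrestricted fragment contains at most $mD\cdot D+mD\le L$ tuples, which is within its limit. A set relation has $e_R\le1$. If it contains $F$ or $G$, it contains only one of them and has $e_R=0$. Then $a$ vanishes on its free variables and the multiplier is at most 1. So multiplicities in set relations never exceed 1. □

### 5.2 Links Survive a Random Split

LEMMA 3. *Two parties hold independent uniform vectors $\xi,\eta\in\{0,1\}^n$. Let $M$ be a nonsingular rational matrix, and let $\alpha,\beta$ be affine functions. Suppose that a protocol with shared random bits lets a designated party compute $\xi^TM\eta+\alpha(\xi)+\beta(\eta)$ with error probability at most $1/32$. If it transmits $K$ bits on average, then $n\le6K+2$.*

The proof is in the Appendix. It matters that the inputs are independent, because a sample of them then says nothing about the rest.

THEOREM 1. *For the counting query $Q$ and every allocation $\mu$, we have $\ell\le2^{O(d)}(c_Q(\mu)+1)$.*

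PROOF. We may assume $\ell\ge2D^2$. Let $(F,G)$ be a separated pair with link $\ell$, where $F$ is anchored at $s$, and apply Lemma 2. Take any schedule for $\mu$, and let $c$ be its cost.

Draw $\xi$ and $\eta$ uniformly and independently of the placement. The polynomial $\Phi(a+\lambda\xi+\lambda'\eta)$ has degree at most $e$ in $\lambda$ and at most $e'$ in $\lambda'$. Its coefficient of $\lambda\lambda'$ is $\xi^TM\eta$. This number can therefore be interpolated from the values at the $(e+1)(e'+1)$ points of Lemma 2(b).

Run the schedule $O(\log D)$ times on each of these databases, with the same placement and fresh random bits, and take majority answers. For every placement and all $\xi,\eta$, the probability that some majority answer is wrong is at most $1/32$. The databases do not depend on the placement, so the expected number of bits over all runs is $O(D^2\log D)\,c$.

Call $u\in A$ *private* if the slots $(u,a_u+1),\dots,(u,a_u+e)$ are all stored at $s$ alone. Call $v\in B$ *private* if the slots $(v,a_v+1),\dots,(v,a_v+e')$ all avoid $s$. Variables of $Z$ are always private. These events are independent. By anchoring and Lemma 1(c), each has probability at least $2^{-D}$.

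Let $n$ be the rank of the submatrix of $M$ on the private rows and columns. To bound it, take a row basis of $M$ and keep its private members. Then take a column basis of those rows and keep its private members. This shows that

$$\mathrm E\,n\ge4^{-D}\operatorname{rank}M\ge8^{-D}m.$$

Fix the placement and choose a nonsingular private submatrix of order $n$. Reveal all coordinates of $\xi$ and $\eta$ outside its rows and columns. Let one party hold the hidden part of $\xi$ and simulate site $s$. Let the other hold the hidden part of $\eta$ and simulate all other sites. By privacy, each party knows every slot stored at the sites it simulates. The bits exchanged by $s$ thus form a two-party protocol.

The party simulating the result site also knows $z$ at each of the points used. Indeed, if $F=Z$ then $s$ is the result site, if $G=Z$ then it is not, and otherwise $z$ is fixed. This party therefore obtains the values of $\Phi$, and from them $\xi^TM\eta$. As a function of the hidden coordinates, that number has the form required by Lemma 3.

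Apply Lemma 3, and average over the revealed coordinates and the placement. We obtain

$$8^{-D}m\le O(D^2\log D)\,c+2.$$

Since $\ell<2D^2(m+1)$, the theorem follows. □

The next lemma will remove the additive constant.

LEMMA 4. *If $c_Q(\mu^*)>0$, then $c_Q(\mu)\ge1/6$.*

PROOF. Let $t$ be the result site. The fragments stored at $t$ under $\mu^*$ do not determine the answer, so two databases agree on them and have different answers. Deleting the tuples of the other fragments one at a time leads from both to the same database. Hence there are two databases with different answers that differ in a single slot, of a fragment $G$ with $t\notin S_G^*$.

Under $\mu$ this slot avoids $t$ with probability at least $1/2$. For such a placement, $t$ gives the same output on both databases whenever it exchanges no bit. To be correct on each with probability $2/3$, it must exchange a bit with probability at least $1/3$. □

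## 6. SCHEDULES FOR UNSPLIT ALLOCATIONS

We now show that small links suffice for a cheap schedule. Each site replaces its data by a short surrogate that has the same effect on the other sites. In return it receives a short surrogate for the data it lacks. The surrogates depend on each other, but they can be computed one Taylor coefficient at a time.

### 6.1 Surrogates

In Subsections 6.1 and 6.2, $\Phi$ is any integer polynomial of degree at most $d+1$. Its variables are partitioned into $V_0,V_1,\dots,V_h$. A coordinator knows the values of $V_0$. Party $s\ge1$ knows the values of $V_s$ and of a subset $W_s\subseteq V_0$. Let $O_s$ be the set of variables that party $s$ does not know. Let $H_s$ be the matrix of second derivatives with rows $V_s$ and columns $O_s$, and let $\rho_s$ be its generic rank.

Choose $I_s\subseteq V_s$ and $J_s\subseteq O_s$ of size $\rho_s$ with $\det H_s[I_s,J_s]\ne0$, where an empty determinant is 1. Choose an integer point at which the product of these determinants has a nonzero value $\Delta$. Translate the coordinates so that this point is the origin. In this subsection all points are real and sufficiently close to the origin.

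Fix $s$, and drop it from $H_s,I_s,J_s$. Write a point as $(X,Y)$, where $X$ is its $V_s$-part and $Y$ is its $O_s$-part. The $W_s$-part is a parameter that we omit. The implicit function theorem gives unique small analytic vectors $p=p_s(X,Y)$, supported on $I$, and $q=q_s(X,Y)$, supported on $J$, such that

$$\nabla_J\Phi(p,Y)=\nabla_J\Phi(X,Y),\qquad\nabla_I\Phi(X,q)=\nabla_I\Phi(X,Y).$$

An *inner move* for $s$ changes only $X$ and preserves $\nabla_Y\Phi$. An *outer move* for $s$ changes only $Y$ and preserves $\nabla_X\Phi$.

LEMMA 5. (a) *Replacing $X$ by $p$ is an inner move, and replacing $Y$ by $q$ is an outer move.* (b) *Both kinds of move leave both $p$ and $q$ unchanged.*

PROOF. By symmetry it suffices to prove the assertions about $p$.

(a) The functions $\nabla_J\Phi$ can replace the variables in $I$ as local coordinates. Within a coordinate box, the level sets of $X\mapsto\nabla_J\Phi(X,Y)$ are therefore connected. A tangent vector $v$ of such a level set satisfies $v^TH[V_s,J]=0$. The columns $J$ are independent near the origin, and the rank of $H$ never exceeds $\rho_s$, so these columns span all columns. Hence $v^TH=0$, and $\nabla_Y\Phi$ is constant on the level set. This proves

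$$\nabla_Y\Phi(X,Y)=\nabla_Y\Phi(p(X,Y),Y).\tag{1}$$

(b) An inner move does not change the equation defining $p$, so it does not change $p$.

For outer moves, regard $p$ as a vector indexed by $I$, and put $\Gamma=H(p,Y)[I,O_s]$. This matrix has independent rows. Differentiating (1) with respect to $X_I$ and to $Y$ gives

$$H(X,Y)[I,O_s]^T=\Gamma^T\frac{\partial p}{\partial X_I},\qquad \Phi_{YY}(X,Y)-\Phi_{YY}(p,Y)=\Gamma^T\frac{\partial p}{\partial Y}.$$

Both $H(X,Y)[I,O_s]$ and $\Gamma$ have rank $\rho_s$, so by the first equation they have the same kernel. By the second equation, $\Gamma^T\,\partial p/\partial Y$ is symmetric. For $v$ in the common kernel it follows that

$$\Gamma^T\frac{\partial p}{\partial Y}v=\Big(\frac{\partial p}{\partial Y}\Big)^T\Gamma v=0.$$

As $\Gamma^T$ is injective, $(\partial p/\partial Y)v=0$. These vectors $v$ are the tangent vectors of the level sets of $Y\mapsto\nabla_I\Phi(X,Y)$, which are connected as in (a). So $p$ is constant on each of these level sets. An outer move stays within one of them. □

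We now consider all parties together. If $t\ne s$, then $V_t\subseteq O_s$ and $V_s\subseteq O_t$. Hence *an inner move for $t$ is an outer move for $s$*.

Starting from a point $y$, replace the $V_1$-part by its surrogate, then the $V_2$-part, and so on. By Lemma 5, no step changes any $p_s$ or $q_s$. Therefore

$$q_s(y)=q_s\big(y_{V_0},p_1(y),\dots,p_h(y)\big).\tag{2}$$

Applying Lemma 5 to the outer move that replaces $y_{O_s}$ by $q_s(y)$ gives

$$p_s(y)=p_s\big(y_{V_s},q_s(y),y_{W_s}\big),\tag{3}$$

$$\nabla_{V_s}\Phi(y)=\nabla_{V_s}\Phi\big(y_{V_s},q_s(y),y_{W_s}\big).\tag{4}$$

Finally, uniqueness gives $p_s(y)=0$ whenever $y_{V_s}=0$. So every monomial in the Taylor series of $p_s$ contains a variable of $V_s$.

### 6.2 Computing the Surrogates

THEOREM 2. *In the setting of Subsection 6.1, suppose that before the translation the number of variables, the coefficients of $\Phi$, and the integer inputs are at most $2^b$ in absolute value, where $b\ge d$. There is a deterministic protocol in which each party $s$ exchanges $O(d^2b\rho_s)$ bits with the coordinator and learns $\nabla_{V_s}\Phi$ at the input.*

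PROOF. We first choose a modulus. The product of the determinants has degree at most $d2^b$. The point used as origin can therefore be taken with coordinates in $\{0,\dots,d2^b\}$. The second derivatives at this point, and the first derivatives at any input, are at most $2^{O(db)}$ in absolute value. Thus $\Delta$ has at most $2^{O(db)}$ prime factors. By Chebyshev's bound on the number of primes, there is a prime $\pi$ of $O(db)$ bits that does not divide $\Delta$ and exceeds twice the bound on the first derivatives. None of these choices depends on the input.

The series $p_s$ and $q_s$ have no constant terms. They solve polynomial systems with integer coefficients whose Jacobian determinants at the origin divide $\Delta$. Solving degree by degree shows that their coefficients lie in $\mathbb Z[1/\Delta]$. So (2)–(4) are identities of formal power series over this ring, and they remain valid modulo $\pi$.

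Let $y$ be the translated input, which need not be small, and let $\theta$ be an indeterminate. Substitute $\theta y$ for $y$ in (2)–(4). Write $p_s^{(j)}$ and $q_s^{(j)}$ for the coefficients of $\theta^j$ in $p_s(\theta y)$ and $q_s(\theta y)$, modulo $\pi$. Each consists of $\rho_s$ residues. For $j=1,\dots,d$, the protocol performs two steps.

(i) Each party $s$ computes $p_s^{(j)}$ from (3) and sends it to the coordinator. Every monomial of $p_s$ contains a variable of $V_s$, which contributes a factor $\theta$. Hence the party needs only its own data and $q_s^{(1)},\dots,q_s^{(j-1)}$.

(ii) The coordinator computes each $q_s^{(j)}$ from (2) and sends it to party $s$. It needs only $y_{V_0}$ and the vectors $p_t^{(i)}$ with $i\le j$.

After round $d$, party $s$ uses (4) to compute $\nabla_{V_s}\Phi(\theta y)$ modulo $\theta^{d+1}$. This vector has degree at most $d$ in $\theta$, so the truncation loses nothing. Setting $\theta=1$ gives the gradient modulo $\pi$, which determines it over the integers. Party $s$ has exchanged $2d\rho_s$ residues. □

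### 6.3 The Schedule for a Counting Query

THEOREM 3. *Under $\mu^*$, the counting query $Q$ has a deterministic schedule that transmits $O(d^3f^2w\ell)$ bits.*

PROOF. Only site 1, the result site, and the sites at which accessed fragments are anchored take part. There are at most $f+2$ of them, and every accessed fragment is stored at one of them.

First send every fragment $E$ with $N_E\le\ell$ to all these sites. This takes $O(f^2w\ell)$ bits. Substituting the contents into $\Phi$ is an $(\ell+1)$-restriction. It yields a polynomial $\Phi'$, known to all participants, with coefficients at most $2^{O(dw)}$ in absolute value.

Among the remaining variables, let $V_s$ be those of the fragments anchored at $s$, including $Z$ at the result site. Let $V_0$ be those of the floating fragments, and let $W_s$ be the part of $V_0$ stored at $s$. Site 1 stores every floating fragment, so it can act as the coordinator as well as a party.

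The matrix $H_s$ consists of blocks $H_{FG}$ for separated pairs with $N_F,N_G\ge\ell+1$. Each block has generic rank at most $\ell$, since otherwise $LINK(F,G)\ge\ell+1$. Hence $\sum_s\rho_s\le(f+1)^2\ell$.

Apply Theorem 2 to $\Phi'$ with $b=O(dw)$ and with input $z=0$. The result site learns $\nabla_z\Phi'$, which is the answer. □

## 7. THE GAIN FROM SPLITTING

### 7.1 Counting Queries

THEOREM 4. *Consider any number of sites, any update volumes, and any set of counting queries with any frequencies. Suppose each query has degree at most $d$ and word length at most $w$, and accesses at most $f$ fragments. Then for every allocation $\mu$, the unsplit allocation $\mu^*$ satisfies*

$$TTC(\mu^*)\le2^{O(d)}f^2w\cdot TTC(\mu).$$

*The bound holds for each query separately and is attained with deterministic schedules. The update cost grows by a factor of at most 4. If $\mu$ is nonredundant, so is $\mu^*$.*

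PROOF. The last two assertions are in Lemma 1. Let $Q$ be a query. If the fragments stored at its result site under $\mu^*$ determine the answer, no transmission is needed. Otherwise the proof of Lemma 4 gives $c_Q(\mu)\ge1/6$, so $c_Q(\mu)+1\le7c_Q(\mu)$. By Theorem 1, $\ell\le2^{O(d)}c_Q(\mu)$. The schedule of Theorem 3 then transmits at most $2^{O(d)}f^2w\,c_Q(\mu)$ bits. Multiplying by the frequencies and adding the update costs completes the proof. □

COROLLARY 1. *For counting queries of bounded degree that each access a bounded number of fragments and have word length $O(\log N)$, the gain is $O(\log N)$. This holds both when copies are allowed and when they are forbidden.*

### 7.2 Relational Algebra

A query with set difference can test whether the data are so redundant that a sample determines them, and return nothing if they are not. Then even the worst database is cheap after a split.

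THEOREM 5. *For infinitely many $N$ there is a workload with two sites, one set relation of at most $N$ tuples, and one relational algebra query, such that some nonredundant allocation has total transmission cost $O(1)$, while every unsplit allocation, redundant or not, costs $\Omega(\sqrt{N/\log N})$.*

PROOF. Let $n\ge2$, $r=\lceil2n\ln n\rceil$, and $N=nr$. Let $C=\{1,\dots,r\}$ be a constant relation. The relation $R(A,B)$ is a single fragment and may be any subset of $\{1,\dots,n\}\times C$. Site 1 issues changes of volume $n$. With frequency 1, site 2 asks the query

$$Q=R[A]-(R[A]\times\mathit{Missing})[1],\qquad\mathit{Missing}=(R[A]\times C)-R.$$

Here $[1]$ is projection on the first column, and projections eliminate duplicates. Call $R$ *full* if $R=R[A]\times C$. The answer is $R[A]$ if $R$ is full, and is empty otherwise.

An unsplit allocation that stores $R$ at site 2 pays $n$ for the updates. Suppose instead that $R$ is stored only at site 1. Take $R=T\times C$ for a uniformly random subset $T$ of $\{1,\dots,n\}$. Site 2 must recover $T$ with probability $2/3$. By Fano's inequality, at least $2n/3-1$ bits are transmitted on average. In both cases the cost is $\Omega(n)=\Omega(\sqrt{N/\log N})$.

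Now place each slot at site 2 with probability $1/n$, and at site 1 otherwise. The updates cost 1. Let $R_1$ and $R_2$ be the two parts of $R$.

Site 1 sends the list $T_1=\{a:\{a\}\times C\subseteq R_1\}$ and two random parities of the characteristic vector of $R_1$. Site 2 forms $T=T_1\cup R_2[A]$ and computes the same parities of $(T\times C)\setminus R_2$. It outputs $T$ if the parities agree, and the empty relation otherwise.

If $R$ is full, then $T=R[A]$ and $R_1=(T\times C)\setminus R_2$, so the output is correct. Conversely, this last equality implies $R=T\times C$. So if $R$ is not full, the two compared sets differ, and the parities disagree with probability $3/4$. This holds for every placement.

Finally, for every $R$,

$$\mathrm E|T_1|\le n(1-1/n)^r\le1/n.$$

The expected number of transmitted bits is therefore $O(1+(\log n)/n)=O(1)$. □

## SUMMARY

We examined the unit of allocation without assuming that schedules are static under splitting, charging each query for its worst database. Under this measure a random split can save transmissions, even for a single COUNT. For counting queries the gain is at most $2^{O(d)}f^2w$, whatever the number of sites and the schedules used. For relational algebra it can be $\Omega(\sqrt{N/\log N})$.

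Three questions remain open. We do not know whether the factor $f^2w$ can be removed. Our upper bound does not cover self-joins of set relations. Nor do our results decide the case of select-project-join queries that eliminate duplicates but use no set difference.

## APPENDIX: Proof of Lemma 3

By symmetry, let the holder of $\eta$ be the designated party. After subtracting the terms it knows, it has a guess for $\xi^Tv(\eta)$, where $v(\eta)=M\eta+v_0$ for a fixed vector $v_0$.

Let $\tau$ consist of the shared random bits and the transcript, and write $\operatorname{Ent}$ for Shannon entropy. Given $\tau$, the inputs are independent, and the guess is a function $\gamma(\eta)$. Given the random bits, the transcripts form a prefix-free set. Hence

$$\operatorname{Ent}(\xi\mid\tau)\ge n-K,\qquad\operatorname{Ent}(\eta\mid\tau)\ge n-K.$$

We also use the fact that an affine subspace of dimension $j$ contains at most $2^j$ points of $\{0,1\}^n$, because some $j$ coordinates determine its points.

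Fix $\tau$. Call $\eta$ *good* if $\Pr[\xi^Tv(\eta)\ne\gamma(\eta)\mid\tau]\le1/16$. Let $r$ be the dimension of the span of the vectors $v(\eta)$ for good $\eta$. Choose good $\eta_1,\dots,\eta_r$ for which these vectors are independent.

Record which of the $r$ equations $\xi^Tv(\eta_i)=\gamma(\eta_i)$ fail. This record has entropy at most $r\,h_2(1/16)$, where $h_2$ is the binary entropy function. If $j$ equations fail, the others confine $\xi$ to an affine subspace of dimension $n-r+j$. The expected value of $j$ is at most $r/16$, and $h_2(1/16)<0.34$. So for this $\tau$ the entropy of $\xi$ is at most

$$r\,h_2(1/16)+n-r+r/16\le n-r/2.$$

Averaging over $\tau$ gives $\mathrm E\,r\le2K$.

Since $M$ is nonsingular, the good $\eta$ lie in an affine subspace of dimension $r$, so there are at most $2^r$ of them. By Markov's inequality, the overall probability that $\eta$ is not good is at most $16/32=1/2$. Therefore

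$$n-K\le\operatorname{Ent}(\eta\mid\tau)\le1+\mathrm E\,r+n/2\le1+2K+n/2,$$

which gives $n\le6K+2$. □
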